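# NORMALITY AND CONVEX HYPERSURFACES FOR CONTACT CONTROL SYSTEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study driftless control systems whose velocities form a contact distribution, such as the unicycle and the Brockett integrator. For them, inward pointing velocities are missing at some boundary point of every smooth ball, and we determine what replaces them. For a constraint set with compact, possibly nonsmooth, boundary, the measure multiplier obeys an estimate independent of the horizon if and only if the system has an inward pointing infinitesimal symmetry. For smooth boundaries, this is convexity in the sense of contact topology. For smooth boundaries, interior initial states, free or interior final states and unsaturated controls, abnormal multipliers can occur exactly when the boundary carries a retrograde connection. If, in addition, the problem is convex in the control and the control is uniformly unsaturated, a normal multiplier always exists in dimension at least five. In dimension three, every retrograde connection yields a time-dependent problem with no normal multiplier, and generic boundaries have no such connection.

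**Keywords:** optimal control, maximum principle, state constraints, normality, nonholonomic systems, convex hypersurfaces.

## 1. Introduction

The subject of this paper is the maximum principle under a pathwise constraint $x(t)\in K$. A multiplier is *normal* when the coefficient $\lambda$ of the cost is nonzero. An abnormal multiplier carries no information about the cost.

Normality is usually derived from an admissible velocity that points into $K$, see [18, 10, 11]. Fontes and Frankowska [9] showed that such a velocity is needed only at times when the optimal trajectory points outward. For nonholonomic systems, even this weak requirement meets a topological obstruction. Suppose that the velocities form a contact distribution. Then every smooth ball has boundary points at which all velocities are tangent to the boundary, and the qualification of [9] fails whenever a trajectory reaches one of them.

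For these systems, and sets $K$ with compact boundary, we obtain necessary and sufficient conditions that involve only the system and $K$.

1. The measure multiplier satisfies an estimate independent of the horizon if and only if some *infinitesimal symmetry* of the system points into $K$. The set $K$ may be nonsmooth. For smooth $K$, the condition says that the boundary is a *convex hypersurface* in the sense of Giroux [12]. It is then also equivalent to a linear estimate on neighbouring feasible trajectories, with unconstrained controls, that is uniform in the horizon (Theorem 3.1).
2. For smooth $K$, under hypotheses H4 and H5 below on the end points and the controls, abnormal multipliers can occur exactly when the boundary carries a *retrograde connection* (Theorem 3.3).
3. For smooth $K$, under H4, with convexity in the control and uniformly unsaturated controls, the existence of a normal multiplier depends on the dimension $n$. For $n\ge5$ there always is one. For $n=3$ there is one in all such problems exactly when no retrograde connection exists (Theorem 3.4).

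Theorems of contact topology thereby become statements about the maximum principle. The uniform estimate holds for generic smooth $K$ when $n=3$, by Giroux [12]. In every dimension it can be obtained by a $C^0$-small change of a smooth boundary, by Honda and Huang [14]. For $n\geq5$ it can fail robustly, by Chaidez [6].

Several ingredients come from earlier work.

- Inward pointing solutions of the linearized system are used for normality in [10, 11]. A symmetry supplies one along every trajectory.
- Retrograde connections are Giroux's obstruction to the convexity of surfaces [12, 13]. We claim no novelty for dynamical tests of convexity of smooth hypersurfaces.
- Our construction of the symmetry adapts to differential inclusions an idea of Mañé [17] and Lewowicz [16].
- The loops used for $n\ge5$ are the variations behind the Goh condition [2, 1].

Lie brackets were used in [8] to obtain nonlinear estimates on feasible trajectories. Generic normality without state constraints is treated in [7].

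Section 2 collects preliminaries, Section 3 states the results, and Section 4 contains the proofs.

## 2. Preliminaries

### 2.1. Notations and Definitions

We write $B$ for a closed unit ball and identify covectors with vectors. The letters $C$ and $c$ denote positive constants that may change from line to line. The state space is $\mathbb R^n$. The proofs in Section 4 are the same if some coordinates are angles.

Throughout, $K$ is closed and $\Sigma:=\operatorname{bdy}K$ is nonempty and compact. Let $h:=d_K-d_{K^c}$ be the oriented distance. For $x\in\Sigma$, its hybrid subdifferential is

$$\Gamma(x):=\operatorname{conv}\{\lim\nabla h(x_j): x_j\to x,\ h(x_j)>0\}\subset B .$$

The map $\Gamma$ has nonempty convex values and a compact graph $\mathcal N$. We call $K$ *smooth* if it is an $n$-dimensional $C^\infty$ submanifold with boundary. Then $h$ is smooth near $\Sigma$ and $\Gamma=\{\nabla h\}$.

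### 2.2. Contact Systems and Characteristics

Let $n=2r+1\geq3$. Let $\alpha$ be a smooth contact form, that is, a nowhere zero 1-form such that $d\alpha$ is nondegenerate on $\ker\alpha$. Let $f_1,\dots,f_{2r}$ be a smooth frame of $\ker\alpha$, and put $f(x,u):=\sum u_if_i(x)$. A *trajectory* is a solution of $\dot x=f(x,u)$ with a bounded measurable control.

The Reeb field $R$ is defined by $\alpha(R)=1$ and $d\alpha(R,\cdot)=0$. Each covector $\gamma$ at $x$ has a unique decomposition

$$\gamma=a\,\alpha+d\alpha(Z,\cdot),\qquad a=a(x,\gamma)\in\mathbb R,\quad Z=Z(x,\gamma)\in\ker\alpha. \tag{1}$$

The map $\gamma\mapsto(a,Z)$ is a linear isomorphism, and $\gamma\cdot Z=0$.

An *infinitesimal symmetry*, or contact vector field, is a smooth field whose flow preserves $\ker\alpha$. These are exactly the fields $X_H:=HR-Z(\cdot,\nabla H)$ with $H$ smooth. By (1),

$$\gamma\cdot X_H(x)=a(x,\gamma)H(x)+Z(x,\gamma)\cdot\nabla H(x). \tag{2}$$

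By cutting off $H$, we can make $X_H$ vanish outside any neighbourhood of $\Sigma$ without changing it near $\Sigma$.

A *characteristic* is a pair $(y,\rho)$, with $y(s)\in\Sigma$ and $\rho(s)>0$, such that

$$y'=Z(y,\gamma),\qquad \rho'=a(y,\gamma)\rho \tag{3}$$

for some measurable $\gamma(s)\in\Gamma(y(s))$. It is *bounded* if it is defined on all of $\mathbb R$ and $\sup\rho<\infty$.

For smooth $K$, we write $a(x)$ and $Z(x)$ for the values at $\gamma=\nabla h(x)$. The field $Z$ is tangent to the level sets of $h$. Its zeros on $\Sigma$ are the *characteristic points*, where $\ker\alpha$ is tangent to $\Sigma$. They form two disjoint compact sets

$$\Sigma^\pm:=\{x\in\Sigma: Z(x)=0,\ \pm a(x)>0\}.$$

A *retrograde connection* is an orbit $y:\mathbb R\to\Sigma$ of $Z$, of finite length, with $y(-\infty)\in\Sigma^+$ and $y(+\infty)\in\Sigma^-$. Along it, $\rho$ decays exponentially at both ends. It therefore gives a bounded characteristic.

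We use two classical normal forms [3, Chapter 4].

**D1.** Any point is the origin of coordinates in which $\alpha=d\zeta+\frac12\sum(\xi_i\,d\eta_i-\eta_i\,d\xi_i)$.

**D2.** If $K$ is smooth, then near a noncharacteristic point of $\Sigma$ there are coordinates in which $\ker\alpha=\ker(d\zeta-\sum\eta_i\,d\xi_i)$ and $K=\{\eta_1\le0\}$.

### 2.3. Maximum Principle

The problems under study are

$$(P)\quad\begin{cases}\text{Minimize } g(x(T))+\int_0^TL(t,x(t),u(t))\,dt\\ \dot x=f(x,u),\quad u(t)\in U(t)\ \text{ a.e.},\\ x(0)=x_0,\quad x(T)\in K_1,\quad x(t)\in K\ \text{ for all }t.\end{cases}$$

Local minimizers $(\bar x,\bar u)$ are understood with respect to the uniform distance between states. The following hypotheses are always in force.

**H1:** $U(\cdot)$ is measurable, with nonempty closed values in a bounded set.

**H2:** $L$ is measurable in $t$ and $C^2$ in $(x,u)$. Together with these derivatives, it is bounded on bounded sets.

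**H3:** $g$ is locally Lipschitz and $K_1$ is closed.

Treating the running cost as an extra state in [9, Theorem 2.3], see also [19, Chapter 9], gives the following statement. In it, $\partial g$ and $N_{K_1}$ are the limiting subdifferential and normal cone.

**Theorem 2.1.** *For each local minimizer there are $\lambda\in\{0,1\}$, a finite measure $\mu\geq0$ supported in $\{t:\bar x(t)\in\Sigma\}$, a selection $\gamma(t)\in\Gamma(\bar x(t))$ $\mu$-a.e., and a function $q$ of bounded variation with end values $q(0^-)$, $q(T^+)$, such that*

$$\lambda+\mu([0,T])+|q(T^+)|>0,\qquad -q(T^+)\in\lambda\,\partial g(\bar x(T))+N_{K_1}(\bar x(T)),$$

$$dq=(\lambda L_x-qf_x)\,dt+\gamma\,d\mu\quad\text{on }[0,T], \tag{4}$$

*and $\bar u(t)$ maximizes $q(t)\cdot f(\bar x(t),u)-\lambda L(t,\bar x(t),u)$ over $U(t)$ for a.e. $t$.*

Any such tuple is called a *multiplier*. This theorem does not need differentiability of $L$ in $u$. We put $\sigma(t):=(q(t)\cdot f_i(\bar x(t)))_{i\le 2r}$. The control is *unsaturated* if $\bar u(t)\in\operatorname{int}U(t)$ a.e. In that case $\sigma=\lambda L_u$ a.e.

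### 2.4. The Abnormality Phenomenon

If $K$ is a smooth ball, then $Z$ is tangent to a sphere of even dimension, so it has a zero. There, $\nabla h\cdot f(x,u)=0$ for all $u$. This is the obstruction mentioned in the Introduction.

Suppose now that $\lambda=0$ and $\sigma=0$, so that $q=\rho\,\alpha(\bar x)$ for a scalar function $\rho$. Differentiating the identities $\alpha(f_i)=0$ gives

$$\tfrac{d}{dt}\alpha(\bar x)+\alpha(\bar x)f_x=d\alpha(\dot{\bar x},\cdot).$$

By (1), equation (4) is then equivalent to

$$d\rho=a(\bar x,\gamma)\,d\mu,\qquad \rho\,\dot{\bar x}\,dt=Z(\bar x,\gamma)\,d\mu. \tag{5}$$

In particular, each characteristic solves (5) with $d\mu=\rho\,ds$.

## 3. Normality and Convexity

**CQs** (inward pointing symmetry): There is an infinitesimal symmetry $X$ with $\gamma\cdot X(x)<0$ for all $(x,\gamma)\in\mathcal N$.

By [9, Proposition 2.1], the inequality means that $X(x)$ is interior to the Clarke tangent cone of $K$ at $x$. The vector $X(x)$ need not be an admissible velocity. In contact topology, a smooth hypersurface is called *convex* if some contact vector field is transverse to it. The sign of the field can be chosen separately near each component, so a smooth $K$ satisfies CQs exactly when $\Sigma$ is convex.

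**Theorem 3.1.** *The following are equivalent.*

*(a) CQs holds.*

*(b) There is $C$, depending only on the system and on $K$, such that every multiplier of every local minimizer of every problem $(P)$, on any horizon $T$, satisfies*

$$\mu([0,T])\le C\Big(|q(0^-)|+|q(T^+)|+\int_0^T\big(\lambda|L_x|+|\bar u|\,|\sigma|\big)dt\Big). \tag{6}$$

*(c) There is no bounded characteristic.*

*If $K$ is smooth, they are also equivalent to:*

*(d) There are $C,\varepsilon_0>0$ with the following property. For every $T$ and every trajectory $(x,u)$ on $[0,T]$ with $\varepsilon:=\max_t d_K(x(t))\le\varepsilon_0$, some trajectory $(\hat x,\hat u)$ in $K$ satisfies $|\hat x-x|\le C\varepsilon$ and $|\hat u-u|\le C\varepsilon|u|$ a.e.*

No control or end point constraint is imposed in (d). To deduce normality, we need hypotheses on both.

**H4:** $x_0\in\operatorname{int}K$. Moreover, either $\bar x(T)\in\operatorname{int}K_1$, or $\bar x$ is nonconstant and $\bar x(T)\in\operatorname{int}K$.

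**H5:** Either $\bar u$ is unsaturated, or $U$ is constant, $0\in\operatorname{int}\operatorname{conv}U$ and $\bar x(T)\in\operatorname{int}K_1$.

The second case of H4 allows a fixed final state. The second case of H5 allows bang-bang controls.

**Corollary 3.2.** *Assume CQs and H4, and let $\bar u$ be unsaturated. Then every multiplier has $\lambda=1$, and*

$$\mu([0,T])\le C\Big(k_g+\int_0^T(|L_x|+|\bar u|\,|L_u|)\,dt\Big).$$

*Here $k_g$ is a Lipschitz constant of $g$ near $\bar x(T)$. The constant $C$ depends only on the system, on $K$, and on the distance to $\Sigma$ of $x_0$ and, in the second case of H4, of $\bar x(T)$.*

If no uniform bound is required, retrograde connections are the only obstruction.

**Theorem 3.3.** *Let $K$ be smooth. There is no retrograde connection if and only if, in every problem $(P)$, all multipliers of all local minimizers satisfying H4 and H5 have $\lambda=1$.*

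A minimizer with an abnormal multiplier may have a normal one too. We settle this under the next hypothesis.

**H6:** $U(t)$ is convex, $L$ is convex in $u$, and $\bar u(t)+\delta_0B\subset U(t)$ a.e. for some $\delta_0>0$.

**Theorem 3.4.** *Let $K$ be smooth.*

*(i) If $n\ge5$, every local minimizer satisfying H4 and H6 has a multiplier with $\lambda=1$.*

*(ii) If $n=3$, the same is true in all problems $(P)$ if and only if there is no retrograde connection.*

For instance, take $L=|u|^2$ and let $U$ be a large ball. By (i), for $n\geq5$ every sub-Riemannian shortest path in a smooth $K$ between distinct interior points has a normal multiplier. The counterexamples in (ii) have a free final state, and their $U$ and $L$ depend on time.

On spheres in the standard three-dimensional models, plain normality already forces the uniform estimate. For $n=3$, the distribution is *tight* if no embedded disc has its boundary tangent to $\ker\alpha$ while being transverse to $\ker\alpha$ along that boundary. The Brockett integrator and the unicycle are tight by Bennequin's theorem [5].

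**Corollary 3.5.** *Let $n=3$, let $\ker\alpha$ be tight, and let $K$ be smooth with $\Sigma$ a sphere. Then CQs holds if and only if there is no retrograde connection. Hence all the properties in Theorems 3.1, 3.3 and 3.4(ii) are equivalent.*

Closed oriented convex surfaces are $C^\infty$-dense in dimension three [12]. Closed oriented convex hypersurfaces are $C^0$-dense in all dimensions [14]. Every contact manifold of dimension at least five contains closed hypersurfaces that are not $C^2$-limits of convex ones [6]. Since CQs is an open condition and excludes retrograde connections, we obtain the following.

**Corollary 3.6.** *Among smooth sets $K$:*

*(i) For $n=3$, properties (a)–(d) and the normality asserted in Theorem 3.3 hold on a $C^\infty$-open and dense set.*

*(ii) For every $n$, they hold after a suitable, arbitrarily $C^0$-small, deformation of $\Sigma$.*

*(iii) For $n\geq5$, properties (a)–(d) fail on a nonempty $C^2$-open set.*

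**Example 3.7.** For the unicycle, $\alpha=\sin\theta\,dx_1-\cos\theta\,dx_2$ on $\mathbb R^2\times S^1$. A planar flow acts on positions and headings and preserves $\ker\alpha$. Hence $K_0\times S^1$ satisfies CQs for every compact Lipschitz domain $K_0$, reentrant corners included.

**Example 3.8.** Let $\alpha=d\zeta-\sum\eta_i\,d\xi_i$. Suppose that $K$ is given by $\eta_1\sin\xi_1+\zeta\cos\xi_1\le0$ near the segment $[0,\pi]$ of the $\xi_1$-axis. On that segment, $a=\cos\xi_1$ and $Z=\sin\xi_1\,\partial_{\xi_1}$. So retrograde connections occur in every dimension.

## 4. Proofs of the Results

### 4.1. Proof of Theorem 3.1 and Corollary 3.2

**(a) implies (b).** Take $X$ with compact support. By compactness, $\gamma\cdot X\le-c$ on $\mathcal N$. Equation (4) gives the Noether identity

$$d\big(q\cdot X(\bar x)\big)=\gamma\cdot X\,d\mu+\Big(\lambda L_x\cdot X+\sum_i\bar u_i\,q\cdot[f_i,X]\Big)dt .$$

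Since $X$ is a symmetry, each $[f_i,X]$ is a combination of the $f_j$ with bounded coefficients. Thus $|q\cdot[f_i,X]|\le C|\sigma|$, and integration gives (6).

**(b) implies (c).** The restriction of a characteristic to $[s_0,s_1]$ is a minimizer for $L=g=0$, with fixed end points and $U$ a large ball. By (5), it has the multiplier $\lambda=0$, $q=\rho\alpha$, $d\mu=\rho\,ds$. So (6) gives

$$\int_{s_0}^{s_1}\rho\,ds\le C\big(\rho(s_0)+\rho(s_1)\big), \tag{7}$$

with $C$ independent of $s_0$ and $s_1$. For a bounded characteristic, (7) makes $\rho$ integrable on $\mathbb R$. We may then let $s_0\to-\infty$ and $s_1\to+\infty$ along sequences on which $\rho\to0$. This gives $\int\rho=0$, a contradiction.

**(c) implies (a).** Multiply $a$ and $Z$ by a cutoff in $x$ equal to one near $\Sigma$. Put $A:=\max_{x,\,|\gamma|\le1}|a|$ and $D(x,\gamma):=\operatorname{dist}((x,\gamma),\mathcal N)$.

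*Step 1: compactness.* Let $(y_j,\rho_j)$ solve (3) on $[-S,S]$ with controls $\gamma_j(s)\in B$. Suppose that $y_j(0)\in\Sigma$, $\rho_j(0)=1$ and $\int D(y_j,\gamma_j)\,ds\to0$. Then a subsequence converges uniformly to a characteristic.

Indeed, we may assume that $(y_j,\rho_j)\to(y,\rho)$ uniformly, that $\gamma_j\to\gamma$ weakly in $L^2$, and that $D(y_j,\gamma_j)\to0$ a.e. Equations (3) pass to the limit because they are linear in $\gamma$. Moreover $y(s)\in\Sigma$, and $\operatorname{dist}(\gamma_j(s),\Gamma(y(s)))\to0$ a.e. Convexity of the values of $\Gamma$ gives $\gamma(s)\in\Gamma(y(s))$ a.e.

*Step 2: growth in one time direction.* There is $S$ such that every characteristic on $[-S,S]$ has $\max\rho\geq2\rho(0)$. Otherwise Step 1 and a diagonal argument would give a bounded characteristic.

Consider a characteristic on $[-\tau,\tau]$, with $\tau>S$. Start from $s_0=0$. As long as $|s_j|\le\tau-S$, choose $s_{j+1}$ with

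$$|s_{j+1}-s_j|\le S,\qquad \rho(s_{j+1})\geq2\rho(s_j).$$

The procedure stops, because $\rho$ is bounded on $[-\tau,\tau]$. At the last index, $j\ge\tau/S-1$ and $s_j$ is within $S$ of an end of the interval. Hence $\max\rho(\pm\tau)\geq e^{-AS}2^{\tau/S-1}\rho(0)$. We fix $\tau$ so large that all characteristics on $[-\tau,\tau]$ satisfy

$$\rho(\tau)+\rho(-\tau)\geq4\rho(0). \tag{8}$$

*Step 3: two value functions.* For $N>0$, $t\in[0,\tau]$ and $x\in\mathbb R^n$, define

$$V^\pm(t,x):=\inf\ \exp\int_0^t\big(\pm a(y,\gamma)+N D(y,\gamma)\big)\,ds .$$

The infimum is over measurable $\gamma(s)\in B$, with $y'=\pm Z(y,\gamma)$ and $y(0)=x$. These problems have Lipschitz data and no state constraint. So $V^\pm$ are locally Lipschitz, and $V^\pm(0,\cdot)=1$.

For some $N$,

$$V^+(\tau,x)+V^-(\tau,x)>3\quad\text{for all }x\in\Sigma. \tag{9}$$

Otherwise, for each integer $N$, take a point violating (9) and two paths from it whose values sum to at most $3+1/N$. Along each path, $N\int D\le\log4+A\tau$. Reverse the path for $V^-$ and join it to the other one. By Step 1, we obtain in the limit a characteristic with $\rho(0)=1$ and $\rho(\tau)+\rho(-\tau)\le3$. This contradicts (8).

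Fix such an $N$. By continuity, (9) holds near $\Sigma$.

*Step 4: the symmetry.* Use a constant control $\gamma\in B$ on a short initial interval. Dynamic programming gives, at each point of differentiability,

$$\partial_tV^\pm\le\pm\big(aV^\pm+Z\cdot\nabla_xV^\pm\big)+NDV^\pm ,$$

where $a$, $Z$ and $D$ are evaluated at $(x,\gamma)$. Define the locally Lipschitz function

$$H(x):=\int_0^\tau\big(V^-(t,x)-V^+(t,x)\big)\,dt .$$

Add the two inequalities, integrate in $t$, and use (9). For a.e. $x$ near $\Sigma$ and all $\gamma\in B$, we get

$$a(x,\gamma)H(x)+Z(x,\gamma)\cdot\nabla H(x)\le-1+C\,D(x,\gamma).$$

Now let $(x,\gamma)\in\mathcal N$. For $|x'-x|\le\varepsilon$ we have $D(x',\gamma)\le\varepsilon$. Since $a$ and $Z$ are Lipschitz, for small $\varepsilon$ and a.e. such $x'$,

$$a(x,\gamma)H(x')+Z(x,\gamma)\cdot\nabla H(x')\le-1+C\varepsilon .$$

Average in $x'$ against a mollifier of radius $\varepsilon$. By (2), the mollification $H_\varepsilon$ satisfies $\gamma\cdot X_{H_\varepsilon}(x)\le-1+C\varepsilon$ on $\mathcal N$. This proves CQs.

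**(a) implies (d).** Take $X$ with compact support and $\nabla h\cdot X\le-c$ near $\Sigma$. Let $\phi_s$ be its flow, and put $\hat x(t):=\phi_{\varepsilon/c}(x(t))$. For small $\varepsilon$, this curve lies in $K$. The flow preserves $\ker\alpha$, so $\hat x$ is a trajectory with control $M_\varepsilon(x)u$, where the matrix $M_\varepsilon$ satisfies $|M_\varepsilon-I|\le C\varepsilon$.

**(d) implies (c).** Let $(y,\rho)$ be a characteristic on $[s_0,s_1]$. Solve $y_\varepsilon'=Z(y_\varepsilon)$ and $\rho_\varepsilon'=a(y_\varepsilon)\rho_\varepsilon$ with initial values $y(s_0)+\varepsilon\nabla h(y(s_0))$ and $\rho(s_0)$. Then $y_\varepsilon$ is a trajectory on which $h=\varepsilon$. The computation in Section 2.4 shows that $q:=\rho_\varepsilon\alpha(y_\varepsilon)$ satisfies $q'=-qf_x+\rho_\varepsilon\nabla h$.

Let $\hat x$ be the trajectory given by (d) for $y_\varepsilon$, and put $w:=\hat x-y_\varepsilon$. The states and the controls both differ by $O(\varepsilon)$, and $q$ annihilates the $f_i(y_\varepsilon)$. Therefore

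$$(q\cdot w)'=\rho_\varepsilon\nabla h(y_\varepsilon)\cdot w+O(\varepsilon^2)\le-\varepsilon\rho_\varepsilon+O(\varepsilon^2).$$

Integrate, use $|w|\le C\varepsilon$ at the two ends, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives (7), with a constant independent of the interval. We saw that (7) implies (c). ∎

**Proof of Corollary 3.2.** Repeat the proof of (6) with $X$ vanishing at $x_0$ and, in the second case of H4, at $\bar x(T)$. In the first case, $|q(T^+)|\le\lambda k_g$. As $\sigma=\lambda L_u$, we obtain the stated bound with its right side multiplied by $\lambda$.

If $\lambda=0$, then $\mu=0$. By (5), $\rho$ is constant and $\rho\dot{\bar x}=0$. Either case of H4 now gives $q=0$, which contradicts nontriviality. ∎

### 4.2. Proof of Theorem 3.3

From now on $K$ is smooth.

**Lemma 4.1.** *Every $p\in\Sigma$ is reached from $\operatorname{int}K$ by a trajectory in $K$.*

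*Proof.* At a noncharacteristic point, use a velocity transverse to $\Sigma$. At a characteristic point, use the coordinates D1. For one choice of sign, $\operatorname{int}K$ contains $\{\pm\zeta>C(|\xi|^2+|\eta|^2)\}$ near $p$. The spiral

$$\xi_1+i\eta_1=te^{i\kappa\log t},\qquad \zeta=-\kappa t^2/4,$$

with the other coordinates zero, has bounded speed and is tangent to $\ker\alpha$. For suitable $\kappa$ and small $t>0$, it lies in that set. Run it backward. ∎

**Lemma 4.2.** *Under H5, every multiplier with $\lambda=0$ has $\sigma=0$ a.e.*

*Proof.* Only the second case of H5 needs an argument, and there $q(T^+)=0$. For $t\geq\varepsilon$, put $w(t):=(\bar x(t)-\bar x(t-\varepsilon))/\varepsilon$. Test the maximum condition with $\bar u(t-\varepsilon)$ and use (4). This gives

$$d(q\cdot w)\geq\gamma\cdot w\,d\mu-C\big(\varepsilon+|\bar u(t)-\bar u(t-\varepsilon)|\big)\,dt .$$

On the support of $\mu$ we have $h(\bar x(t-\varepsilon))\le0=h(\bar x(t))$, so $\gamma\cdot w\ge-C\varepsilon$. Integrate over $]t,T]$ and let $\varepsilon\to0$. For a.e. $t$,

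$$\max_{u\in U}\sigma(t)\cdot u=q(t)\cdot\dot{\bar x}(t)\le0 .$$

Since $0\in\operatorname{int}\operatorname{conv}U$, we get $\sigma(t)=0$. ∎

Put $E^\pm:=\{t:\bar x(t)\in\Sigma^\pm\}$ and $E:=E^+\cup E^-$. A *passage* is a component of $[0,T]\setminus E$ with one end in $E^+$ and the other in $E^-$, on which $\bar x$ stays in $\Sigma$. There are finitely many passages, because $E^+$ and $E^-$ are disjoint and compact.

**Proposition 4.3.** *Assume H4 and H5, and let a multiplier have $\lambda=0$. Then there is a passage on which $q$ never vanishes and $\bar x$ traverses a retrograde connection, in one direction or the other.*

*Proof.* By Lemma 4.2 and H4, we have $q=\rho\alpha(\bar x)$, end values included. So (5) holds on $[0,T]$. As in the proof of Corollary 3.2, $\mu=0$ is impossible, and hence $\bar x$ meets $\Sigma$.

Before the first contact with $\Sigma$, the function $\rho$ is constant, $\rho\dot{\bar x}=0$, and $\bar x$ is nonconstant. Thus $\rho=0$ there. The same argument at the other end, or the transversality condition, gives $\rho(T^+)=0$. Since $\mu\ne0$ and $(a,Z)$ never vanishes on $\Sigma$, (5) shows that $\rho$ is not zero a.e.

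Equations (5) also give three local facts.

- Near a point of $E^+$, $\rho$ is nondecreasing.
- Near a point of $E^-$, $\rho$ is nonincreasing.
- Near a point outside $E$, we have $d\mu\le C|\rho|\,dt$ and hence $|d\rho|\le C|\rho|\,dt$. So $\rho$ is continuous there, and it vanishes either identically or nowhere.

Suppose that the open set $\{t\in\,]0,T[\,:\rho(t^-)>0,\ \rho(t^+)>0\}$ is nonempty, and let $]s_0,s_1[$ be one of its components. At each of $s_0$ and $s_1$, a one-sided value of $\rho$ is nonpositive. The three facts force $s_0\in E^+$ and $s_1\in E^-$.

Let $t_0$ be the last point of $E^+$ in $[s_0,s_1]$, and let $t_1$ be the first point of $E^-$ after $t_0$. On $]t_0,t_1[$, (5) gives $\dot{\bar x}=0$ a.e. where $\bar x\notin\Sigma$. So $\bar x$ stays in $\Sigma$, and this interval is a passage. On it, $d\bar x=Z(\bar x)\,d\mu/\rho$ with $\rho>0$. Thus $\bar x$ follows one orbit of $Z$ from $\Sigma^+$ to $\Sigma^-$. The orbit has finite length because $\bar x$ is Lipschitz.

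If $\rho$ takes negative values, the same argument applies with $E^+$ and $E^-$ exchanged. The connection is then traversed backward. ∎

Proposition 4.3 proves one implication of Theorem 3.3. Conversely, suppose that a retrograde connection exists. Reach its initial point by Lemma 4.1, and then follow it at unit speed. Take $L=g=0$, $K_1=\mathbb R^n$ and $U$ a large ball. This process is a minimizer satisfying H4 and H5.

Put $\rho=0$ on the first part. On the connection, take $\rho$ from (3), and let $\mu$ be the image of $\rho\,ds$ under the change of parameter. Then $\mu$ is finite and nonzero, and $\rho$ tends to zero at both ends of the connection. So (5) holds, and $q=\rho\alpha$ gives a multiplier with $\lambda=0$. ∎

### 4.3. Proof of Theorem 3.4(i)

In each passage, choose a nondegenerate compact interval $I_j$ such that $\bar x(I_j)$ lies in a chart D2. We enlarge $(P)$ by a scalar control $e$. On $I_j$, the dynamics, the control constraints and the running cost become

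$$\dot x=f(x,u)+e\,\partial_\zeta,\qquad |u-\bar u(t)|\le\delta,\quad |e|\le\delta,\qquad L+M|e| .$$

The field $\partial_\zeta$ is cut off away from $\bar x(I_j)$. Outside the intervals $I_j$, the problem is unchanged. We claim that $(\bar x,\bar u,0)$ is a local minimizer when $M$ is large and $\delta$ is small.

Take a nearby feasible process of the enlarged problem, and fix $I=I_j$. In the chart,

$$\dot\zeta=\sum\eta_i\dot\xi_i+e ,$$

and $u$ is a smooth function of the state and of $(\dot\xi,\dot\eta)$. First remove $e$, keeping $\xi$, $\eta$ and the initial value of $\zeta$. The result is a trajectory of the original system. Its state, its control and $\int_IL$ change by $O(\|e\|_{L^1(I)})$. The final value of $\zeta$ decreases by $b:=\int_Ie\,dt$.

To restore this value, we use the pair $(\xi_2,\eta_2)$, which exists because $n\geq5$. Add to it a smooth loop $\varphi=(\varphi_1,\varphi_2)$ vanishing at the ends of $I$, and recompute $\zeta$. The final value of $\zeta$ changes by a term linear in $\varphi$, plus $\int_I\varphi_2\dot\varphi_1\,dt$.

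Fix in advance three loops with disjoint supports for which this integral is $1$, and three for which it is $-1$. Choose the triple corresponding to the sign of $b$, and combine it with coefficients $v\in\mathbb R^3$. The changes in the final value of $\zeta$ and in the cost are, respectively,

$$\ell_1(v)+\operatorname{sgn}(b)|v|^2\qquad\text{and}\qquad\ell_2(v)+O(|v|^2).$$

Here $\ell_1$ and $\ell_2$ are linear forms that depend on the process. By H2, the constant in the remainder does not depend on it. Choose $v\in\ker\ell_1\cap\ker\ell_2$ with $|v|^2=|b|$.

The new trajectory has the same end points on $I$ as the given process. It lies in $K$, since $\eta_1$ is unchanged. The state and the control have moved by $O(\sqrt\delta)$. For small $\delta$, the control therefore remains in $U(t)$ by H6, and the state remains in the chart and in the neighbourhood where $\bar x$ is optimal. Finally, $\int_IL$ has increased by at most $C\|e\|_{L^1(I)}$, with $C$ independent of small $\delta$. Doing this on every $I_j$ proves the claim for $M\geq C$.

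Apply the maximum principle to the enlarged problem. By convexity, a local maximum of the Hamiltonian in $u$ is a maximum over $U(t)$. So we obtain a multiplier of $(P)$ which also satisfies

$$|q\cdot\partial_\zeta|\le\lambda M\quad\text{a.e. on each }I_j .$$

If $\lambda=0$, then $q$ annihilates both $\ker\alpha$ and $\partial_\zeta$ a.e. on each $I_j$. Hence $q$ vanishes somewhere in every passage, which contradicts Proposition 4.3. ∎

### 4.4. Proof of Theorem 3.4(ii) and Corollary 3.5

Now $n=3$. We first describe the orbits that leave $\Sigma^+$; compare [4].

**Lemma 4.4.** *Suppose that the backward limit set of a nonconstant orbit of $Z$ on $\Sigma$ lies in $\Sigma^+$. Then it is a single point $p$. For large negative times, the orbit lies on an invariant $C^5$ curve through $p$. A smooth invariant curve in $\Sigma$ crosses this curve transversally at $p$. The same holds in forward time for $\Sigma^-$.*

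*Proof.* Let $p$ belong to the limit set. In the coordinates D1, $K=\{\zeta\le\psi(\xi,\eta)\}$ near $p$. In the coordinates $(\xi,\eta)$ on $\Sigma$, the field $Z$ is a positive multiple of

$$(-\psi_\eta-\xi/2,\ \psi_\xi-\eta/2).$$

So its linearization at $p$ has negative trace. A backward limit point of a nonconstant orbit cannot be Lyapunov stable. Hence one eigenvalue is negative and the other is nonnegative.

The invariant manifold theorem [15] gives a smooth strong stable curve and a $C^5$ centre-unstable curve. The latter contains all backward half-orbits that stay near $p$, and in particular all nearby equilibria.

The limit set is compact, connected, and made of equilibria. If it were not a point, it would contain an arc of the centre-unstable curve. This arc of equilibria would be normally attracting, so its interior points would be Lyapunov stable, which is impossible.

For the last assertion, replace $\alpha$ by $-\alpha$. This changes $(a,Z)$ into $(-a,-Z)$. ∎

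**Proof of Theorem 3.4(ii).** If there is no retrograde connection, Theorems 2.1 and 3.3 apply. Suppose that there is one, from $p_0$ to $p_1$.

*Step 1: coordinates.* By Lemma 4.4, the connection extends a little beyond both ends to an embedded $C^5$ arc $\Lambda\subset\Sigma$ to which $Z$ is tangent. This arc is tangent to $\ker\alpha$, since $\ker\alpha$ is the tangent plane of $\Sigma$ wherever $Z=0$. The same is true of the crossing curves at $p_0$ and $p_1$.

By a partition of unity, choose a smooth field $Y\in\ker\alpha$ near $\Lambda$ that is nowhere tangent to $\Lambda$ and is tangent to the two crossing curves. Take a thin strip containing $\Lambda$ and transverse to $Y$. Give it coordinates $(\xi,\zeta)$ with $\Lambda=\{\zeta=0\}$, $\xi(p_0)=0$ and $\xi(p_1)=1$. Extend $\xi$ and $\zeta$ to be constant along $Y$.

Since $\alpha$ annihilates $Y$ and the tangent to $\Lambda$, we can write $\alpha=\beta\,(d\zeta-\eta\,d\xi)$ with $\beta\neq0$ and $\eta=0$ on $\Lambda$. The contact condition makes $(\xi,\eta,\zeta)$ a coordinate system near $\Lambda$, of class at least $C^2$. Changing the signs of $\eta$ and $\zeta$ if necessary, we have $\beta>0$. By construction,

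$$h(\xi,0,0)=h(0,\eta,0)=h(1,\eta,0)=0. \tag{10}$$

By (1), $h_\eta=\beta\,d\xi(Z)$, and $h_\zeta=a\beta$ at characteristic points. Hence, for some $\theta\in\,]0,1/2[$, the following hold on $\Lambda$:

$$h_\eta>0\ \text{ for }0<\xi<1,\qquad h_\zeta>0\ \text{ for }0\le\xi\le\theta,\qquad h_\zeta<0\ \text{ for }1-\theta\le\xi\le1. \tag{11}$$

*Step 2: rigidity.* Consider a trajectory in $K$, uniformly close to $\Lambda$, along which $\xi$ goes from $0$ to $1$ with $\dot\xi\geq c>0$. With $\xi$ as parameter, $d\zeta/d\xi=\eta$. We claim that $\eta=\zeta=0$ on $[\theta,1-\theta]$.

Suppose that $\zeta(\theta)>0$. Then (10), (11) and $h\le0$ give $\eta(\theta)<0$. They also show that $\eta$ cannot vanish on $[0,\theta]$ while $\zeta>0$. Going backward from $\theta$, the function $\eta$ therefore stays negative and $\zeta$ stays positive. So $\zeta(0)>0$, and (10) and (11) give $h>0$ there, a contradiction. Hence $\zeta(\theta)\le0$.

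Similarly, if $\zeta(1-\theta)<0$, then $\eta$ and $\zeta$ stay negative up to $\xi=1$, where $h>0$. Hence $\zeta(1-\theta)\geq0$.

On $[\theta,1-\theta]$, (10), (11) and $h\le0$ give $d\zeta/d\xi=\eta\le C|\zeta|$. Since $\zeta(\theta)\le0$, Gronwall's inequality yields $\zeta\le0$. Then $e^{C\xi}\zeta$ is nonincreasing and ends at a nonnegative value. So $\zeta=0$ on this interval, and $\eta=0$ as well.

*Step 3: the problem.* Let $\bar x$ go from $\operatorname{int}K$ to the first point of $\Lambda$, by Lemma 4.1, and then traverse $\Lambda$ with $\dot\xi=1$. Let $J$ be a nondegenerate compact interval of this second part on which $\theta<\xi<1-\theta$. Choose a continuous function $\ell$ of unbounded variation supported in $J$. Put

$$U(t)=\bar u(t)+\delta B,\qquad K_1=\mathbb R^n,\qquad g=0,\qquad L=\ell(t)\,\nabla h(x)\cdot f(x,u),$$

with $h$ made smooth away from $\Sigma$. Hypotheses H1–H4 and H6 hold.

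For small $\delta$, Step 2 applies to every nearby feasible process. Such a process lies in $\Sigma$ during $J$, so its cost is zero. Thus $(\bar x,\bar u)$ is a local minimizer.

A multiplier with $\lambda=1$ would satisfy $q\cdot f_i=\ell\,\nabla h\cdot f_i$ a.e. On $J$, the vector $(\nabla h\cdot f_i)_i$ is Lipschitz and nowhere zero. So $\ell$ would have bounded variation, a contradiction. ∎

**Proof of Corollary 3.5.** CQs excludes retrograde connections by Theorem 3.1. Conversely, if CQs fails, there is a bounded characteristic $(y,\rho)$. We first show that the limit sets of $y$ consist of zeros of $Z$.

Suppose that a limit point is not a zero. Take a chart D2 centred there, and a small box $\{|\xi|\le\varepsilon,\ |\zeta|\le\varepsilon\}$ in $\Sigma=\{\eta=0\}$. The orbit crosses the box along lines $\zeta=\zeta_j$. On a sphere, successive crossings of a transversal are monotone, so $\zeta_j\to0$.

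Replace the box by the graph $\eta=\kappa\,\chi_1(\xi)\chi_2(\zeta)$. Here $\chi_1$ and $\chi_2$ are smooth and supported in $]-\varepsilon,\varepsilon[$, with $\int\chi_1=1$ and $\chi_2=1$ near zero. The graph has no characteristic point. Its curves tangent to $\ker\alpha$ solve $d\zeta/d\xi=\eta$, so for small $\kappa$ they shift small values of $\zeta$ by $\kappa$.

For large $j$, one of the choices $\kappa=\pm(\zeta_j-\zeta_{j+1})$ closes the part of the orbit between these two crossings. The closed curve bounds a disc in the modified sphere, which contradicts tightness.

Each limit set is connected, so it lies in $\Sigma^+$ or in $\Sigma^-$. Since $\rho$ is bounded, the backward limit set lies in $\Sigma^+$ and the forward one in $\Sigma^-$. By Lemma 4.4, the orbit converges at both ends and has finite length. It is a retrograde connection. ∎

## 5. Conclusions

For driftless contact systems and constraint sets with compact boundary, an inward pointing symmetry is necessary and sufficient for the multiplier estimate (6). For smooth boundaries, this condition is contact convexity. Under the stated hypotheses on end points and controls, retrograde connections account for all abnormal multipliers on a smooth boundary. Under H4 and H6, they can prevent the existence of a normal multiplier only in dimension three.

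Systems with drift are not covered. Nor is normality from initial states on the boundary, where the degeneracy phenomenon studied in [9] also appears.
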